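\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DLLite}{\textit{DL-Lite}\xspace}
\newcommand{\Core}{\ensuremath{\textit{DL-Lite}_{\textit{core}}}\xspace}
\newcommand{\Horn}{\ensuremath{\textit{DL-Lite}^{\mathcal H}_{\textit{horn}}}\xspace}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}\xspace}
\newcommand{\ALogTime}{\textup{\textsc{ALogTime}}\xspace}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Omc}{\mathcal{O}}
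\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\D}{^{\lozenge}}
\newcommand{\Next}{{\bigcirc}_F}
\newcommand{\Prev}{{\bigcirc}_P}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Since}{\mathbin{\mathcal{S}}}
\newcommand{\now}{\mathit{now}}
\newcommand{\kb}[1]{\langle #1\rangle}

\title{A Short Proof of the Complexity of Temporal Conjunctive\\ Query Entailment in Horn \DLLite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal conjunctive queries (TCQs) combine conjunctive queries by Boolean and linear-time operators. They are evaluated over a sequence of fact bases and a classical ontology, some of whose symbols may be rigid, that is, constant over time. Borgwardt and Thost showed that, for the description logics between \Core and \Horn, TCQ entailment is \PSpace-complete in combined complexity and \ALogTime-complete in data complexity, with or without rigid concept and role names.

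We give a short proof of this theorem. We extend the ontology by a copy of each symbol that stands for ``at some time''. One set of assertions about these copies then carries all the information that the time points have to share. Both upper bounds follow from atemporal query answering and the translation of temporal logic into automata.
\end{abstract}

\section{Introduction}

An ontology lets a query refer to notions that the data does not mention. If a maintenance log records that a blade is cracked, then the concept inclusion $\mathsf{Cracked}\sqsubseteq\mathsf{Faulty}$ makes this blade an answer to a query for faulty parts. Logs also record when something was observed, and \emph{temporal conjunctive queries} (TCQs) can use this information. For example,
\[
\big(\lnot\mathsf{InService}(e)\big)\Since\big(\exists y.\mathsf{BuiltWith}(e,y)\land\mathsf{Faulty}(y)\big)
\]
says that engine~$e$ has been out of service since a moment at which one of its original parts was faulty. The role $\mathsf{BuiltWith}$ is naturally \emph{rigid}: it denotes the same relation at all times.

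Rigid names are the main difficulty in reasoning with TCQs. An object whose existence is merely implied at one moment keeps its rigid properties forever, and may satisfy a conjunctive query at another moment at which that query should be false. In this article, we show that a \Horn ontology can itself describe these effects, after a small extension of its vocabulary.

\subsection{Related Work}

TCQs are due to Baader, Borgwardt, and Lippmann~\cite{BBL13,BBL15}. Building on~\cite{BGL12}, they divide the satisfiability problem into a part in propositional linear temporal logic (LTL) and a part in description logic (DL). We use the same division.

The theorem we prove is due to Borgwardt and Thost~\cite{BT20}; earlier versions appear in~\cite{BT15,Tho17}. We keep three of their ideas. A polynomial amount of shared information is guessed in order to separate the time points. Query variables are replaced by the same fresh names at all time points. For data complexity, only the information about the names in the query is guessed, and the rest is obtained by a bounded iteration. Our lower bound arguments are also theirs, and go back to~\cite{SC85,AKK15}.

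Operators for ``at some time'' on concepts and roles are familiar from temporal DLs. Artale et al.~\cite{AKWZ13} use them to express rigidity in an extension of \Horn, and they also bound the number of iterations needed to saturate the data. Bourgaux, Koopmann, and Turhan~\cite{BKT19} account for rigid names by adding a common set of assertions to all fact bases. Both techniques were developed for queries without negation. Finally, the model we construct is a variant of the usual canonical model for \DLLite~\cite{CDL07}.

\subsection{Contributions}

We give a new proof of the following result.

\begin{theorem}[Borgwardt and Thost~\cite{BT20}]\label{thm:main}
For every DL between \Core and \Horn, TCQ entailment is \PSpace-complete in combined complexity and \ALogTime-complete in data complexity. The upper bounds allow rigid concept names and rigid role names, and the lower bounds need neither.
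\end{theorem}

In~\cite{BT20}, the shared information has four components and is subject to six conditions, which involve auxiliary witness queries and a fact base of exponential size. Correctness is shown by merging canonical models with different domains and following query matches through the result. The data complexity bound then requires a purpose-built rewriting, Gabbay's separation theorem, and an alternating Turing machine.

The new ingredient of our proof is an ordinary \Horn ontology~$\Omc\D$ of polynomial size, which has a symbol~$X\D$ for ``$X$ at some time''. The shared information becomes a single set of assertions, subject to three conditions that each concern one time point. The canonical models for all time points can be built on the \emph{same} domain, where they already agree on the rigid names. Hence there is nothing to merge and no query match to analyze, and the atemporal algorithms and rewritings apply unchanged.

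We use no lemma of~\cite{BT20}. Apart from Savitch's theorem, the results we rely on are stated as Facts~\ref{fact:dl}, \ref{fact:ltl}, and~\ref{fact:nc}, none of which involves both a DL and time. The results of~\cite{BT20} on logics beyond the Horn fragment are not treated here.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:char} characterizes satisfiability in terms of~$\Omc\D$. Sections~\ref{sec:cc} and~\ref{sec:dc} derive the two halves of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{DL-Lite}

We fix countably infinite sets of individual names~$a$, concept names~$A$, and role names~$P$.

\begin{definition}[Syntax of \Horn]
A \emph{role} has the form $P$ or~$P^-$, and a \emph{basic concept} has the form $A$ or~$\exists R$ for a role~$R$. We call both \emph{predicates}, and set $(P^-)^-:=P$. An \emph{ontology}~$\Omc$ is a finite set of \emph{role inclusions} (RIs) $R\sqsubseteq T$ and \emph{concept inclusions} (CIs)
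\[
B_1\sqcap\dots\sqcap B_m\sqsubseteq B\qquad\text{or}\qquad B_1\sqcap\dots\sqcap B_m\sqsubseteq\bot\qquad(m\ge0)
\]
over basic concepts. An \emph{ABox}~$\Amc$ is a finite set of \emph{assertions}, which are \emph{positive}, $B(a)$ or $R(a,b)$, or \emph{negative}, $\lnot B(a)$ or $\lnot R(a,b)$. The pair $\kb{\Omc,\Amc}$ is a \emph{knowledge base} (KB). The sublogic \Core has no RIs and at most two basic concepts per CI.
\end{definition}

The semantics is that of first-order logic: $P^-$ is the converse of~$P$, the concept $\exists R$ is the domain of~$R$, and $\sqcap$, $\sqsubseteq$, $\bot$ denote intersection, inclusion, and the empty set. The \emph{predicates of~$\Omc$} are those that can be built from the names in~$\Omc$. A (Boolean) \emph{conjunctive query} (CQ) is an existentially closed conjunction of atoms $A(t)$ and $P(t,t')$, whose terms are variables or individual names.

The unique name assumption (UNA) is immaterial for our problems. Given an interpretation~$\Imc$, take the product of its domain with the set of individual names, interpret concept and role names by their preimages under the first projection, and interpret $a$ by $(a^\Imc,a)$. The result obeys the UNA and satisfies the same inclusions, assertions, and CQs. In the temporal setting, this can be done at all time points at once. We therefore assume the UNA only where we say so.

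\begin{fact}[\cite{ACKZ09,BAC10}]\label{fact:dl}
The following hold for \Horn KBs $\kb{\Omc,\Amc}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Consistency and CQ entailment can be decided in polynomial space.
\item For fixed~$\Omc$, consistency, entailment of a fixed CQ, and the set of tuples~$\vec a$ for which $X(\vec a)$ is entailed, for a fixed predicate~$X$, are first-order definable over~$\Amc$.\footnote{Here $\Amc$ is viewed as a database with one relation for each predicate and each negated predicate. To match the syntax of~\cite{ACKZ09}, replace $\exists R$ in assertions by a fresh concept name that is declared equivalent to it.}
\end{enumerate}
\end{fact}

Part~(a) covers positive assertions, which are CQs. It also covers inclusions between predicates, since $\Omc\models X\sqsubseteq Y$ iff $\kb{\Omc,\{X(\vec a)\}}\models Y(\vec a)$ for a tuple~$\vec a$ of distinct names.

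We also need a well-known locality property of \DLLite, and include its proof. Let $\Amc|_c$ be the set of assertions in~$\Amc$ that mention the name~$c$.

\begin{lemma}[Locality]\label{lem:local}
If $\kb{\Omc,\Amc}$ is consistent and entails a positive assertion~$\alpha$ that mentions~$c$, then $\kb{\Omc,\Amc|_c}\models\alpha$.
\end{lemma}

\begin{proof}
Suppose that $\Jmc$ is a model of $\kb{\Omc,\Amc|_c}$ with $\Jmc\not\models\alpha$, and let $\Mmc$ be a model of $\kb{\Omc,\Amc}$ that obeys the UNA. Form their disjoint union, interpreting $c$ as in~$\Jmc$ and all other individual names as in~$\Mmc$. For every role~$R$ and name $b\neq c$ such that $R(c,b)$ holds in both $\Jmc$ and~$\Mmc$, add the pair $(c^\Jmc,b^\Mmc)$ to~$R$.

The two ends of such a pair already belong to $\exists R$ and $\exists R^-$, respectively. Thus no basic concept changes, and the CIs still hold. The added pairs respect the RIs because $\Jmc$ and~$\Mmc$ do. A positive assertion without~$c$ now has its truth value from~$\Mmc$, one that mentions only~$c$ has its truth value from~$\Jmc$, and any other holds iff it holds in both. We have obtained a model of $\kb{\Omc,\Amc}$ that violates~$\alpha$, a contradiction.
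\end{proof}

\subsection{Temporal Conjunctive Queries}

\emph{LTL formulas} are built from propositional variables using $\lnot$, $\land$, $\Next$ (next), $\Prev$ (previous), $\Until$~(until), and $\Since$ (since). They are evaluated at positions of a sequence $(w_i)_{i\ge0}$ of sets of variables. As usual, $\Until$ and $\Since$ are non-strict, $\Prev\psi$ is false at~$0$, and $\lozenge_F$ (eventually) and $\square_P$ (always in the past) are derived operators.

\begin{fact}[\cite{SC85,LPZ85,VW94}]\label{fact:ltl}
LTL satisfiability is \PSpace-hard. For every LTL formula~$\psi$, there is a nondeterministic B\"uchi automaton that accepts exactly the sequences satisfying~$\psi$ at~$0$. Its states are strings of length polynomial in~$|\psi|$, and, given~$\psi$, its initial states, accepting states, and transitions can be recognized in polynomial space.
\end{fact}

From now on, some concept and role names are designated as \emph{rigid}.

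\begin{definition}[TKBs]
A \emph{temporal knowledge base} (TKB) $\Kmc=\kb{\Omc,(\Amc_i)_{0\le i\le n}}$ is given by an ontology and a sequence of ABoxes. We set $\Amc_i:=\emptyset$ for $i>n$. A \emph{model} of~$\Kmc$ is a sequence $(\Imc_i)_{i\ge0}$ of interpretations with $\Imc_i\models\kb{\Omc,\Amc_i}$ that have one common domain and agree on all individual names and all rigid names.
\end{definition}

\begin{definition}[TCQs]
A \emph{TCQ}~$\Phi$ is an LTL formula whose propositional variables are CQs. Let $\Qmc$ be the set of these CQs. A \emph{world} is a subset of~$\Qmc$. The \emph{trace} of $(\Imc_i)_{i\ge0}$ is the sequence of worlds $w_i:=\{\varphi\in\Qmc\mid\Imc_i\models\varphi\}$. We say that $\Phi$ is \emph{satisfiable} w.r.t.~$\Kmc$ (\emph{entailed} by~$\Kmc$) if the trace of some (every) model of~$\Kmc$ satisfies~$\Phi$ at position~$n$.
\end{definition}

For \emph{combined complexity}, $\Phi$ and $\Kmc$ form the input. For \emph{data complexity}, $\Phi$ and~$\Omc$ are fixed. Since $\Phi$ is entailed iff $\lnot\Phi$ is unsatisfiable, and both \PSpace and \ALogTime are closed under complement, it suffices to prove the upper bounds for satisfiability.

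We assume that all concept and role names of $\Phi$ and of the ABoxes occur in~$\Omc$, if necessary in trivial inclusions $X\sqsubseteq X$, and that distinct CQs in~$\Qmc$ share no variables. For each variable~$x$, we take a fresh individual name~$a_x$. For a world~$w$, the ABox~$\Amc_w$ consists of the atoms of the CQs in~$w$, with each~$x$ replaced by~$a_x$. Let $N_\Phi$ consist of the names~$a_x$ and the individual names in~$\Phi$ (or of one arbitrary name if there are none). Let $N$ be $N_\Phi$ together with the individual names in $\Amc_0,\dots,\Amc_n$.

\section{Characterizing Satisfiability}\label{sec:char}

We fix a \Horn TKB $\Kmc=\kb{\Omc,(\Amc_i)_{0\le i\le n}}$ and a TCQ~$\Phi$, and determine which sequences of worlds are traces of models of~$\Kmc$.

\subsection{The Extended Ontology}

For every concept or role name~$X$ in~$\Omc$, let $X\D$ be a fresh name of the same kind. We extend this notation to all predicates of~$\Omc$ by $(P^-)\D:=(P\D)^-$ and $(\exists R)\D:=\exists(R\D)$.

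\begin{definition}[Extended Ontology]
The \Horn ontology $\Omc\D$ consists of~$\Omc$ and the following inclusions, for all predicates $X,Y$ of~$\Omc$ of the same arity:
\begin{align}
X&\sqsubseteq X\D, \label{ax:up}\\
X\D&\sqsubseteq X &&\text{if $X$ is a rigid name,} \label{ax:rigid}\\
X\D&\sqsubseteq Y\D &&\text{if $\Omc\models X\sqsubseteq Y$.} \label{ax:mono}
\end{align}
\end{definition}

CIs with a conjunction on the left are not copied, since the conjuncts may hold at different times. They do contribute to the entailments in~\eqref{ax:mono}.

\begin{example}
The following situation is taken from~\cite{BT20}. Let $\Omc=\{A\sqsubseteq\exists P,\ P\sqsubseteq R,\ P\sqsubseteq T\}$, where only $R$ and~$T$ are rigid. If $A(a)$ holds once, then $\exists x.R(a,x)\land T(a,x)$ holds always. This does not follow from the rigid assertions $\exists R(a)$ and $\exists T(a)$. It does follow from $\exists P\D(a)$, because $\Omc\D$ entails $P\D\sqsubseteq R$ and $P\D\sqsubseteq T$.
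\end{example}

\begin{lemma}\label{lem:ext}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\Imc_0,\Imc_1,\dots$ be models of~$\Omc$ that have a common domain and agree on the rigid names. Then each~$\Imc_i$ becomes a model of~$\Omc\D$ if every name~$X\D$ is interpreted as $\bigcup_{j\ge0}X^{\Imc_j}$.
\item For all predicates $X,Y$ of~$\Omc$ of the same arity,
\[
\Omc\models X\sqsubseteq Y\quad\text{iff}\quad\Omc\D\models X\D\sqsubseteq Y\D\quad\text{iff}\quad\Omc\D\models X\sqsubseteq Y\D.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking converses and domains commutes with unions, so $X\D$ denotes $\bigcup_jX^{\Imc_j}$ for every predicate~$X$. This gives \eqref{ax:up}--\eqref{ax:mono}.

(b) The first statement implies the second by~\eqref{ax:mono}, and the second implies the third by~\eqref{ax:up}. Applying~(a) to a constant sequence extends any model of~$\Omc$ to a model of~$\Omc\D$ in which $Y\D$ coincides with~$Y$. Hence the third statement implies the first.
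\end{proof}

\subsection{Summaries}

\begin{definition}[Summary, Admissible World]\label{def:adm}
A \emph{$\lozenge$-assertion} has the form $X\D(\vec a)$, where $X$ is a predicate of~$\Omc$ and the names~$\vec a$ are from~$N$. A \emph{summary} is a set~$\Gamma$ of $\lozenge$-assertions. A world~$w$ is \emph{admissible} for~$\Gamma$ at time~$i$ if the KB $\kb{\Omc\D,\Gamma\cup\Amc_i\cup\Amc_w}$
\begin{enumerate}[label=(C\arabic*),leftmargin=3.2em]
\item\label{c:cons} is consistent,
\item\label{c:neg} entails no CQ from $\Qmc\setminus w$, and
\item\label{c:closed} entails no $\lozenge$-assertion outside~$\Gamma$.
\end{enumerate}
We write $\Wmc_i(\Gamma)$ for the set of these worlds.
\end{definition}

A summary need not be minimal: it may contain $X\D(\vec a)$ although $X(\vec a)$ never holds. For this reason, no condition has to relate different time points.

\begin{lemma}\label{lem:char}
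A sequence $(w_i)_{i\ge0}$ of worlds is the trace of a model of~$\Kmc$ iff there is a summary~$\Gamma$ such that $w_i\in\Wmc_i(\Gamma)$ for all $i\ge0$.
\end{lemma}

\begin{proof}
In both directions, we write $\Kmc_i:=\kb{\Omc\D,\Gamma\cup\Amc_i\cup\Amc_{w_i}}$.

\medskip\noindent
($\Rightarrow$) Take a model $(\Imc_i)_{i\ge0}$ with this trace, extended as in Lemma~\ref{lem:ext}(a). For an assignment~$\pi$ of domain elements to the names~$a_x$, let $\Imc_j[\pi]$ be~$\Imc_j$ with these names interpreted by~$\pi$. Whether a $\lozenge$-assertion holds in~$\Imc_j[\pi]$ does not depend on~$j$; if it holds, we call it \emph{true under~$\pi$}. We call $\pi$ \emph{good} if, for every $\varphi\in\bigcup_iw_i$, there is a~$j$ with $\Imc_j[\pi]\models\Amc_{\{\varphi\}}$. Let $\Gamma$ consist of the $\lozenge$-assertions that are true under all good assignments.

Fix~$i$. Since the CQs share no variables, their matches can be chosen independently, so there is a good~$\pi_i$ with $\Imc_i[\pi_i]\models\Amc_{w_i}$. This interpretation is a model of~$\Kmc_i$ and satisfies no CQ from $\Qmc\setminus w_i$, which proves \ref{c:cons} and~\ref{c:neg}.

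For~\ref{c:closed}, let $\alpha$ be a $\lozenge$-assertion entailed by~$\Kmc_i$. It is true under~$\pi_i$. If it mentions no name~$a_x$, then it is true under every assignment. Otherwise, it mentions some~$a_x$, where $x$ belongs to a unique $\varphi\in\Qmc$. By Lemma~\ref{lem:local}, $\alpha$ is then entailed by $\kb{\Omc\D,\Gamma\cup\Amc_{w_i\cap\{\varphi\}}}$. For every good~$\pi$, some $\Imc_j[\pi]$ is a model of this KB, so $\alpha$ is true under~$\pi$. In both cases, $\alpha\in\Gamma$.

\medskip\noindent
($\Leftarrow$) We build canonical models of all~$\Kmc_i$ on one domain. Let $\Delta$ consist of the names in~$N$ and all words $aR_1\dots R_k$, with $k\ge1$, $a\in N$, and roles $R_1,\dots,R_k$ of~$\Omc$, such that
\[
\exists R_1\D(a)\in\Gamma\qquad\text{and}\qquad\Omc\models\exists R_j^-\sqsubseteq\exists R_{j+1}\quad\text{for }1\le j<k.
\]
The edge from~$d$ to~$dR$ will be an $R$-edge whenever $d$ needs one, and only an $R\D$-edge at all other times. Formally, for each~$i$, we define \emph{types}~$\tau_i$, which are sets of basic concepts of~$\Omc\D$, and \emph{labels}~$\rho_i$ by induction on the length of words:
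\begin{align*}
\tau_i(a)&:=\{B\mid\Kmc_i\models B(a)\},\\
\rho_i(dR)&:=\begin{cases}R&\text{if }\exists R\in\tau_i(d),\\ R\D&\text{otherwise,}\end{cases}\\
\tau_i(dR)&:=\{B\mid\Omc\D\models\exists\rho_i(dR)^-\sqsubseteq B\}.
\end{align*}
Every type is closed under the CIs $B_1\sqcap\dots\sqcap B_m\sqsubseteq B$ entailed by~$\Omc\D$. For basic concepts~$B$ of~$\Omc$, Condition~\ref{c:closed} and Lemma~\ref{lem:ext}(b) give, whichever label $dR$ has,
\begin{equation}\label{eq:inv}
B\D\in\tau_i(a)\ \text{ iff }\ B\D(a)\in\Gamma,
\qquad\quad
B\D\in\tau_i(dR)\ \text{ iff }\ \Omc\models\exists R^-\sqsubseteq B.
\end{equation}
In particular, for all $d\in\Delta$ and roles~$R$ of~$\Omc$,
\begin{equation}\label{eq:succ}
dR\in\Delta\ \text{ iff }\ \exists R\D\in\tau_i(d),\qquad\text{and in this case }\exists\rho_i(dR)\in\tau_i(d).
\end{equation}
Let $\Imc_i$ have domain~$\Delta$, interpret each $a\in N$ by itself, and interpret the concept names~$A$ and role names~$T$ of~$\Omc\D$ by
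\begin{align}
A^{\Imc_i}:={}&\{d\mid A\in\tau_i(d)\},\notag\\
T^{\Imc_i}:={}&\{(a,b)\in N^2\mid\Kmc_i\models T(a,b)\}\cup{}\label{eq:role}\\
&\{(d,dR)\mid\Omc\D\models\rho_i(dR)\sqsubseteq T\}\cup\{(dR,d)\mid\Omc\D\models\rho_i(dR)^-\sqsubseteq T\}.\notag
\end{align}
Equation~\eqref{eq:role} then holds for inverse roles~$T$ as well. All remaining names are interpreted arbitrarily, but independently of~$i$.

\smallskip\noindent
\emph{Step 1: $d\in B^{\Imc_i}$ iff $B\in\tau_i(d)$, for all basic concepts~$B$ of~$\Omc\D$.}
Only $B=\exists T$ needs an argument. Let $\exists T\in\tau_i(d)$, where $T$ is $R$ or~$R\D$ for a role~$R$ of~$\Omc$. Then $\exists R\D\in\tau_i(d)$ by~\eqref{ax:up}, and $dR\in\Delta$ by~\eqref{eq:succ}. The choice of the label ensures $\Omc\D\models\rho_i(dR)\sqsubseteq T$, so $(d,dR)\in T^{\Imc_i}$. Conversely, the first component of every pair in~\eqref{eq:role} has $\exists T$ in its type. For the three sets, this follows from the definition of~$\tau_i(a)$, from~\eqref{eq:succ}, and from the definition of~$\tau_i(dR)$, respectively.

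\smallskip\noindent
\emph{Step 2: for every model~$\Mmc$ of~$\Kmc_i$, there is a homomorphism $h\colon\Imc_i\to\Mmc$ for the names in~$\Omc\D$ with $h(a)=a^\Mmc$ for all $a\in N$.}
We define $h$ inductively so that $h(d)$ satisfies all concepts in~$\tau_i(d)$. This holds for $h(a):=a^\Mmc$. For $dR\in\Delta$, the element $h(d)$ has a $\rho_i(dR)$-successor by~\eqref{eq:succ}, which we take as $h(dR)$. It satisfies $\exists\rho_i(dR)^-$, and hence all of~$\tau_i(dR)$. Thus $h$ preserves concept names. It preserves the pairs in~\eqref{eq:role} because $\Mmc\models\Kmc_i$.

\smallskip\noindent
\emph{Step 3: $\Imc_i\models\Kmc_i$, and $\Imc_i$ satisfies exactly those CQs of~$\Qmc$ that belong to~$w_i$.}
The RIs, the positive assertions, and the CIs without~$\bot$ hold by~\eqref{eq:role}, Step~1, and the closure of types. By Step~2, a violation of a negative assertion or of a CI with~$\bot$ would carry over to a model of~$\Kmc_i$, and such a model exists by~\ref{c:cons}. Hence $\Imc_i\models\Kmc_i$. The CQs in~$w_i$ hold because $\Imc_i\models\Amc_{w_i}$. Conversely, if $\varphi\in\Qmc$ holds in~$\Imc_i$, then $\Kmc_i\models\varphi$ by Step~2, and $\varphi\in w_i$ by~\ref{c:neg}.

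\smallskip\noindent
\emph{Step 4: the interpretations~$\Imc_i$ agree on the rigid names.}
They agree on each concept name~$A\D$ by~\eqref{eq:inv}. For a role name $T=P\D$, the first set in~\eqref{eq:role} is independent of~$i$ by~\ref{c:closed}, and the other two are independent of~$i$ by Lemma~\ref{lem:ext}(b). By \eqref{ax:up}, \eqref{ax:rigid}, and Step~3, every rigid name~$X$ of~$\Omc$ has the same extension as~$X\D$.

\smallskip
By Steps~3 and~4, $(\Imc_i)_{i\ge0}$ is a model of~$\Kmc$ with trace $(w_i)_{i\ge0}$.
\end{proof}

We call a summary~$\Gamma$ \emph{successful} if some sequence of worlds $w_i\in\Wmc_i(\Gamma)$ satisfies $\Phi$ at~$n$. By Lemma~\ref{lem:char}, $\Phi$ is satisfiable w.r.t.~$\Kmc$ iff there is a successful summary.

To test this, we use the automaton~$\Bmf$ that Fact~\ref{fact:ltl} provides for $\lozenge_F(\now\land\Phi)$, where $\now$ is a fresh propositional variable. A sequence of worlds satisfies $\Phi$ at~$n$ iff $\Bmf$ accepts it after $\now$ has been added at position~$n$. Note also that $\Wmc_i(\Gamma)=\Wmc_{n+1}(\Gamma)$ for all $i>n$.

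\section{Combined Complexity}\label{sec:cc}

\begin{theorem}\label{thm:cc}
In combined complexity, TCQ entailment is in \PSpace for \Horn with rigid concept and role names, and \PSpace-hard for \Core without rigid names.
\end{theorem}

\begin{proof}
The ontology~$\Omc\D$ and the set of all $\lozenge$-assertions have polynomial size. By Fact~\ref{fact:dl}(a), polynomial space suffices to compute~$\Omc\D$ and to test whether $w\in\Wmc_i(\Gamma)$.

To decide satisfiability, guess a summary~$\Gamma$ and an initial state of~$\Bmf$. For $i=0,\dots,n$, guess a world in~$\Wmc_i(\Gamma)$ and a transition that reads it, adding $\now$ when $i=n$. Then guess, one transition at a time, a path to an accepting state and a non-empty cycle through that state, both reading only worlds from~$\Wmc_{n+1}(\Gamma)$. These guesses can succeed iff $\Gamma$ is successful. Besides $\Omc\D$ and~$\Gamma$, we store only a counter up to~$n$, one world, and a constant number of states. Savitch's theorem~\cite{Sav70} gives the upper bound.

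For the lower bound, replace each variable~$p$ of an LTL formula~$\psi$ by a CQ~$A_p(a)$. Then $\psi$ is unsatisfiable iff the negation of the resulting TCQ is entailed by the TKB that has one empty ABox and only the trivial CIs $A_p\sqsubseteq A_p$. Now apply Fact~\ref{fact:ltl}.
\end{proof}

\section{Data Complexity}\label{sec:dc}

Now $\Phi$ and~$\Omc$ are fixed. The input is a two-sorted database over the individual names and the ordered time points $0,\dots,n$. It has one relation, with an additional time argument, for each predicate and each negated predicate of~$\Omc$. The finitely many names in~$N_\Phi$ are added as constants.

\begin{fact}[\cite{Bar89,BIS90}]\label{fact:nc}
\ALogTime contains all regular languages and is closed under Boolean operations and first-order (that is, uniform $\mathrm{AC}^0$) reductions. Some regular language is \ALogTime-hard under these reductions.
\end{fact}

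We first recall the lower bound, following~\cite{BT20,AKK15}.

\begin{theorem}\label{thm:dc-lb}
In data complexity, TCQ entailment is \ALogTime-hard for \Core without rigid names.
\end{theorem}

\begin{proof}
Take a deterministic finite automaton for a hard regular language, with initial state~$q_0$, transition function~$\delta$, and set of final states~$F$. We use concept names~$C_q$ for its states and $A_\sigma$ for its letters, an ontology of trivial CIs, and the TCQ
\[
\Big(\square_P\bigwedge_{q,\sigma}\big(\Prev(C_q(a)\land A_\sigma(a))\to C_{\delta(q,\sigma)}(a)\big)\Big)\to\bigvee_{q\in F}C_q(a).
\]
Given a word $\sigma_0\dots\sigma_{n-1}$, form $\Amc_0,\dots,\Amc_n$ by putting $C_{q_0}(a)$ into~$\Amc_0$ and $A_{\sigma_i}(a)$ into~$\Amc_i$ for each $i<n$. This is a first-order reduction. Let $q_0,\dots,q_n$ be the run on the word. In every model that satisfies the premise at~$n$, induction shows that $C_{q_i}(a)$ holds at each $i\le n$. So the TCQ is entailed if $q_n\in F$. If $q_n\notin F$, we get a countermodel by making true only the ABox assertions and $C_{q_i}(a)$ at each $i\le n$.
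\end{proof}

\subsection{Constantly Many Summaries}

A summary is too large to be guessed in logarithmic time, but it suffices to know its restriction to~$N_\Phi$. A \emph{seed} is a summary~$\Gamma_0$ that mentions only names from~$N_\Phi$. The number of seeds is constant. Each seed generates a chain $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ by
\[
\Gamma_{k+1}:=\{\alpha\mid\alpha\text{ is a $\lozenge$-assertion and }\kb{\Omc\D,\Gamma_k\cup\Amc_i}\models\alpha\text{ for some }i\le n\}.
\]
Allowing $i>n$ would make no difference, since $\Amc_i$ is then empty. Let $r$ be the number of predicates of~$\Omc$.

\begin{lemma}\label{lem:seed}
If there is a successful summary, then $\Gamma_{2r}$ is successful for some seed~$\Gamma_0$.
\end{lemma}

\begin{proof}
Let the worlds $w_i\in\Wmc_i(\Gamma)$ witness that $\Gamma$ is successful, and let $\Gamma_0$ be the restriction of~$\Gamma$ to~$N_\Phi$. By \ref{c:closed} and induction, $\Gamma_k\subseteq\Gamma$ for all~$k$. Hence all KBs below are consistent by~\ref{c:cons}, and Lemma~\ref{lem:local} applies to them.

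We first show that $\Gamma_{2r+1}=\Gamma_{2r}$. Let $a\neq b$. Applying Lemma~\ref{lem:local} to~$a$ and then to~$b$ shows that, for the given ABoxes, the part of~$\Gamma_{k+1}$ that mentions both names is a function of the same part of~$\Gamma_k$. So this part stops growing as soon as it stays unchanged for one round. It contains at most two assertions for each role~$R$, and hence at most~$r$ assertions, since $r$ counts both $R$ and~$\exists R$. It is therefore constant for $k\ge r$. For these~$k$, again by Lemma~\ref{lem:local}, the part of~$\Gamma_{k+1}$ that mentions only~$a$ is a function of the same part of~$\Gamma_k$. It also has at most~$r$ elements, and is thus constant for $k\ge2r$.

It remains to show that $w_i\in\Wmc_i(\Gamma_{2r})$. Conditions \ref{c:cons} and~\ref{c:neg} are inherited from~$\Gamma$. For~\ref{c:closed}, let $\kb{\Omc\D,\Gamma_{2r}\cup\Amc_i\cup\Amc_{w_i}}$ entail a $\lozenge$-assertion~$\alpha$. Then $\alpha\in\Gamma$. If all names of~$\alpha$ are in~$N_\Phi$, then $\alpha\in\Gamma_0$. Otherwise, $\alpha$ mentions a name that does not occur in~$\Amc_{w_i}$. By Lemma~\ref{lem:local}, we can drop~$\Amc_{w_i}$, and obtain $\alpha\in\Gamma_{2r+1}=\Gamma_{2r}$.
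\end{proof}

\subsection{Reduction to a Regular Language}

\begin{theorem}\label{thm:dc-ub}
In data complexity, TCQ entailment is in \ALogTime for \Horn with rigid concept and role names.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:char} and~\ref{lem:seed}, $\Phi$ is satisfiable w.r.t.~$\Kmc$ iff $\Gamma_{2r}$ is successful for one of the constantly many seeds. By Fact~\ref{fact:nc}, it suffices to consider one fixed seed and to give a first-order reduction from this question to a regular language.

If $\Gamma_k$ is first-order definable over the input, then so is $\Gamma_{k+1}$: substitute the definition of $\Gamma_k\cup\Amc_i$ into the formulas of Fact~\ref{fact:dl}(b) for~$\Omc\D$, and quantify existentially over~$i$. Since $r$ is constant, $\Gamma_{2r}$ is first-order definable. For each world~$w$, one more substitution expresses \ref{c:cons}--\ref{c:closed}, that is, $w\in\Wmc_i(\Gamma_{2r})$, by a formula with a free variable $i\le n$. Using the empty ABox in place of~$\Amc_i$ gives a sentence for $i=n+1$. Hence the word
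\[
\Wmc_0(\Gamma_{2r})\,\Wmc_1(\Gamma_{2r})\cdots\Wmc_{n+1}(\Gamma_{2r}),
\]
over the fixed alphabet of all sets of worlds, is obtained from the input by a first-order reduction.

Let $L$ consist of the words $V_0\cdots V_{n+1}$, $n\ge0$, for which some sequence of worlds $w_i\in V_{\min(i,n+1)}$ satisfies $\Phi$ at~$n$. By definition, $\Gamma_{2r}$ is successful iff the word above is in~$L$. The following nondeterministic finite automaton accepts~$L$. It simulates~$\Bmf$ on one world chosen from each letter. It guesses which letter is the last but one, and adds $\now$ there. It then reads exactly one more letter~$V$, and accepts iff $\Bmf$, started in the current state, accepts some word in~$V^\omega$. This last test is a fixed relation between finitely many states and letters. Thus $L$ is regular.
\end{proof}

Theorems~\ref{thm:cc}, \ref{thm:dc-lb}, and~\ref{thm:dc-ub} together prove Theorem~\ref{thm:main}.

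\section{Conclusions}

We have reproved the \PSpace- and \ALogTime-completeness of TCQ entailment for the logics between \Core and \Horn. The proof also shows why rigid names do not raise the complexity in these logics. What an unnamed element must satisfy at some time depends only on the role that created it, so this information fits into an ontology of polynomial size. What the named elements must satisfy at some time fits into one ABox. Once this ABox is fixed, each time point independently restricts the worlds that may occur at it, and the remaining problem is propositional.

\end{document}
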